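# A NYQUIST LAW FOR THE STABLE IDENTIFIABILITY OF GAUSSIAN VERTEX SIGNALS UNDER QUADRATIC CHEBYSHEV READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic readout summarises a vertex signal $X\in\mathbb R^{n\times d}$ by the matrices $X^TT_k(M)X$, $0\le k<K$, where $M$ is a symmetric graph matrix with spectrum in $[-1,1]$ and $T_k$ are Chebyshev filters. Its fibre dimension says whether $X$ is locally identifiable in exact arithmetic. We determine how much precision is lost in identifying $X$. The logarithm of the error amplification is governed by the least oscillation of a logarithmic potential attached to the spectrum. Up to explicit error terms, this quantity is a lower bound for every signal of polynomial size. Gaussian signals attain it, up to a small relative change in $d$, under a separation condition on the eigenvalues. We prove this locally on a known graph, and globally, up to an orthogonal change of basis, among all signals and symmetric matrices. The outcome is a Nyquist law: for stability, the parameter count must hold approximately in every interval of the spectrum. On random $r$-regular graphs with $n^\epsilon\le d\le n^{1-\epsilon}$, identifiability begins at $dK\sim2n$, but the amplification falls from exponential in $K$ to quasi-polynomial in $n$ only at $dK\sim2n\sqrt{r-1}$.

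## 1 INTRODUCTION

The readout layer of a graph neural network (GNN) compresses the vertex features $X\in\mathbb R^{n\times d}$ into a vector whose size does not depend on $n$. Anonymous (2027) measure the resulting ambiguity by the dimension $\delta$ of a generic fibre. For the readout $(X^TX,X^TMX)$, with $M$ a graph matrix of simple spectrum, they obtain

$$\delta=d\,(n-d-1)_+. \tag{1}$$

Local identifiability thus takes about as many channels as vertices. With fewer channels, it is natural to use more hops. We scale $M$ to have spectrum in $[-1,1]$, take the Chebyshev filters of Defferrard et al. (2016), and study

$$\mathbf q_K(M,X)=\big(X^TT_k(M)X\big)_{0\le k<K}. \tag{2}$$

The case $K=2$ is the readout above. There are $K\binom{d+1}2$ outputs and $nd$ unknowns, so a parameter count asks for $K(d+1)\ge2n$.

A finite fibre is of little use if very different signals have almost equal readouts. Our question is therefore quantitative: *by what factor $e^b$ are errors in the readout amplified when we recover the signal?* We call $b$ the *loss*. It is proportional to the number of digits lost. We consider a local loss $b_{\rm loc}$, where $M$ is known, and a global loss $b_{\rm glob}$, where $(M,X)$ must be told apart from every other pair $(M',X')$.

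Our main finding is that both losses are given by one functional $\mathcal E(\alpha,K)$ of the spectrum, which we call its *crowding* (Definition 2.2). Here $\alpha$ is the number of unknowns per eigenvalue, divided by the number $\binom{d+1}2$ of outputs per filter. For example, suppose that $K$ is even, that $d$ and $K$ are at most polynomial in $n$, and that the eigenvalue gaps are at least inverse polynomial. For fixed $0<\eta\le1$, a Gaussian signal satisfies, with high probability,

$$\mathcal E\Big(\frac2d,K\Big)-O(\log n)\ \le\ b_{\rm glob}\ \le\ \mathcal E\Big(\frac{2(1+\eta)}d,K\Big)+O(\log^2n). \tag{3}$$

Let $N(I)$ be the number of eigenvalues in an interval $I$, and let $d\omega=dt/(\pi\sqrt{1-t^2})$. The crowding is small when

$$\alpha N(I)\le K\omega(I)\qquad\text{for every interval }I \tag{4}$$

holds up to a small additive error, and exactly for $I=[-1,1]$. It is at least of order $K$ when (4) fails by a constant fraction of $K$. The parameter count is only the case $I=[-1,1]$. Stability thus depends on the *peak* density of eigenvalues, where the parameter count sees their average density.

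Table 1: The two identification problems.

| | Known $M$, local (Theorem 3.2) | Unknown $M$, global (Theorem 3.1) |
|---|---|---|
| $\alpha$ | $2/(d+1)$ | $2/d$ |
| Parameter count | $2n\le(d+1)K$ | $2n\le dK$ |
| Nyquist condition | $2N(I)\le(d+1)K\omega(I)$ | $2N(I)\le dK\omega(I)$ |

**Contributions.**

- We bound both losses below by the crowding, for every graph and every signal of polynomial size. We prove matching upper bounds, in the sense of (3), for Gaussian signals under separation conditions (Theorems 3.1 and 3.2). The global bound allows repeated eigenvalues. The local bound has an additional error of order $\sqrt K\log n$.
- We locate the stability threshold of random $r$-regular graphs at $\sqrt{r-1}$ times the parameter count, for $n^\epsilon\le d\le n^{1-\epsilon}$ (Corollary 3.1).
- Under the hypotheses of Theorem 3.1, we determine the exponential order of the least singular value of a Gaussian block Krylov matrix in the Chebyshev basis (Proposition 3.1).
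- We compute the finite-precision analogue of (1), for Gaussian signals and separated spectra that converge at a suitable rate (Theorem 3.3).

### RELATED WORK

**Readouts and identifiability.** Gram readouts appear in second-order pooling (Wang & Ji, 2023), and Talhi et al. (2026) study what linear invariant readouts discard. Generic identifiability from low-degree invariants is studied by Edidin & Katz (2025) for finite groups, and by Anonymous (2027) for graphs. The latter paper is our starting point, and the test signal in Lemma 3.5 is a periodic version of its ansatz. These results concern exact arithmetic. For sum readouts of multisets, Amir et al. (2023) showed that injectivity need not come with Lipschitz stability.

**Sampling and potential theory.** With one channel, our question concerns Vandermonde matrices. Density conditions for stable interpolation go back to Beurling and to Landau (1967). Moitra (2015) and Batenkov et al. (2020) treat separated and clustered nodes. Our use of weighted polynomials and Fekete points follows Saff & Totik (1997). Kuijlaars (2000) used a constrained equilibrium problem to analyse the single-vector Lanczos method.

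**Block Krylov matrices.** Peng & Vempala (2021), Nie (2022) and Chen et al. (2025) bound the least singular value of random block Krylov matrices in the monomial basis. Their bounds decay exponentially with the depth. We need slightly more columns than rows, and in return we identify the exponent for each spectrum, including when it vanishes. Lemma 3.4 combines a net argument, in the tradition of Rudelson & Vershynin (2009), with a determinant inequality of Ball–Barthe type (Barthe, 1998). Lemma 3.3 is a perturbative form of the realisation argument of Ho & Kalman (1966).

## 2 Losses and Spectral Crowding

**Notation 2.1.** Throughout, $n,d\ge2$ and $K\ge2$ is even. The matrix $M\in\mathrm{Sym}_n$ has eigenvalues $-1\le\lambda_1\le\dots\le\lambda_n\le1$, counting measure $N=\sum_i\delta_{\lambda_i}$ and characteristic polynomial $\chi$. For an orthonormal eigenbasis $v_i$ we put $y_i=X^Tv_i$, so that

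$$X^Tp(M)X=\sum_ip(\lambda_i)\,y_iy_i^T.$$

We call $X$ *Gaussian* if its entries are independent standard normals. The same is then true of the entries of the $y_i$.

We fix a resolution $0<\gamma\le(ndK)^{-2}$ and write $\ell=\log(1/\gamma)$. Factors polynomial in $n,d,K$ are then at most $\gamma^{-C}$. Here and below $C,c>0$ are absolute constants that may change from line to line. The spectrum is *separated* if consecutive eigenvalues differ by more than $\gamma$. Matrices and tuples of matrices carry the Frobenius norm, $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$, and $\log_+=\max(\log,0)$.

The readout is unchanged by $(M,X)\mapsto(UMU^T,UX)$ for $U\in O(n)$. We therefore compare pairs by

$$\mathrm{dist}=\min_{U\in O(n)}\big(\|X'-UX\|+\|M'-UMU^T\|\big).$$

**Definition 2.1.** *Let $\mathcal D_X\mathbf q_K$ be the Jacobian at $(M,X)$ with respect to $X$.*

- *The* local loss *$b_{\rm loc}$ is the least $b\ge0$ such that $\|H\|\le e^b\|\mathcal D_X\mathbf q_K(H)\|$ for all $H\in\mathbb R^{n\times d}$.*
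- *The* global loss *$b_{\rm glob}$ is the least $b\ge0$ such that, for all $M'\in\mathrm{Sym}_n$ and $X'\in\mathbb R^{n\times d}$,*
$$\min\{1,\mathrm{dist}\}\le e^b\,\|\mathbf q_K(M',X')-\mathbf q_K(M,X)\|.$$
- *The* fibre dimension at precision $b$*, written $\delta_b$, is the number of the $nd$ singular values of $\mathcal D_X\mathbf q_K$ that are at most $e^{-b}$.*

*A loss is infinite if no such $b$ exists.*

**Definition 2.2.** *For a measure $\mu$ on $[-1,1]$ with total mass $|\mu|$, let*

$$V_\mu(x)=\int\log|x+\mathrm i\gamma-t|\,d\mu(t),\qquad \operatorname{osc}V_\mu=\max_{[-1,1]}V_\mu-\min_{[-1,1]}V_\mu.$$

*For $\alpha,L>0$, the* crowding *of the spectrum is*

$$\mathcal E(\alpha,L)=\min\{\operatorname{osc}V_\mu:\ \mu\ge\alpha N,\ |\mu|\le L\},$$

*with $\mathcal E(\alpha,L)=\infty$ if $\alpha n>L$.*

In words, we put charge $\alpha$ on each eigenvalue, and use what remains of a budget $L$ to flatten the potential. The minimum exists by weak compactness. The function $\mathcal E$ is convex, homogeneous of degree one and non-decreasing in $\alpha$. It is at most $CL\ell$ when finite. The next result relates it to (4).

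**Proposition 2.1.** *Let $\alpha n\le L\le K$, and let $\Omega=\sup_I(\alpha N(I)-L\omega(I))$, the supremum being over intervals. Then*

$$c\,\Omega^2/L-1\le\mathcal E(\alpha,L)\le C\ell\,\Omega+1.$$

*Moreover, every positive measure $\mu$ with $|\mu|\le K$ satisfies*

$$\Big|\int T_k\,d\mu\Big|\le k(\operatorname{osc}V_\mu+1),\qquad k\ge1. \tag{5}$$

The proof is in Section A.1.

**Example 2.1.** Let $M$ be the normalised adjacency matrix of a simple graph with minimum degree at least $3$. Then $\operatorname{tr}M^2\le n/3$, so any admissible $\mu$ has $\int T_2\,d\mu\le K-\frac43\alpha n$. By (5), $\mathcal E(\alpha,K)\ge K/18-1$ whenever $K\le1.2\,\alpha n$. The theorems below then show that, near the parameter count, the readout is exponentially unstable in $K$ on every such graph, once $K\gg\ell$.

## 3 The Stability of Readouts

**Theorem 3.1 (Unknown graph matrix).**

(a) *Every $X$ with $\|X\|\le1/\gamma$ has $b_{\rm glob}\ge\mathcal E(2/d,K)-C\ell$.*

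(b) *Let $\gamma\le\eta\le1$. Suppose that no closed interval of length $\gamma$ contains more than $d/(1+\eta)$ eigenvalues. With probability at least $1-C\gamma$, a Gaussian $X$ has*

$$b_{\rm glob}\le\mathcal E\Big(\frac{2(1+\eta)}d,K\Big)+\frac{C\ell\log n}{\eta}.$$

**Theorem 3.2 (Known graph matrix).**

(a) *Every $X$ with $\|X\|\le1/\gamma$ has $b_{\rm loc}\ge\mathcal E(2/(d+1),K)-C\ell$.*

(b) *Let $6/\sqrt K\le\eta\le1$, and let the spectrum be separated. With probability at least $1-C\gamma$, a Gaussian $X$ has*

$$b_{\rm loc}\le\mathcal E\Big(\frac{2(1+\eta)}{d+1},K\Big)+\frac{C\ell\,(\log n+\sqrt K)}{\eta^2}.$$

These bounds give the exact exponential rate. Suppose that the spectrum is separated, $\ell=O(\log n)$, $K\ge n^\epsilon$ and $K\ge(1+\epsilon)\alpha n$, for a fixed $\epsilon>0$. For $\eta\le\epsilon$, convexity gives $\mathcal E((1+\eta)\alpha,K)\le\mathcal E(\alpha,K)+C\eta K\ell/\epsilon$. Taking $\eta=K^{-1/6}$, we find that each loss equals $\mathcal E(\alpha,K)+o(K)$ with high probability, with $\alpha$ as in Table 1.

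**Corollary 3.1.** *Fix $r\ge3$ and $\epsilon,\kappa>0$. Let $rM$ be the adjacency matrix of a uniformly random $r$-regular graph, and let $X$ be an independent Gaussian signal. Suppose that $n^\epsilon\le d\le n^{1-\epsilon}$ and $dK/(2n)\to\kappa$. With probability tending to one:*

- *if $\kappa>\sqrt{r-1}$, then $b_{\rm glob}=O(\log^2n)$;*
- *if $\kappa<\sqrt{r-1}$, then both losses are at least a constant times $K$, although $b_{\rm glob}$ is finite when $\kappa>1$.*

*Proof.* The rescaled Kesten–McKay law $\rho$ has

$$\frac{d\rho}{d\omega}(t)=\frac12\sqrt{\frac{(4(r-1)-r^2t^2)_+}{1-t^2}},$$

whose maximum is $\sqrt{r-1}$, at $t=0$. The rigidity theorem of Huang et al. (2024) gives $\sup_I|N(I)-n\rho(I)|\le n^{\epsilon/2}$ with probability tending to one. Take $\gamma=n^{-5}$. The hypothesis of Theorem 3.1(b) then holds for large $n$, so $b_{\rm glob}$ is finite if $\kappa>1$.

If $\kappa>\sqrt{r-1}$, then $\Omega=o(1)$ for $\alpha=2(1+\eta)/d$ with $\eta$ small and fixed. If $\kappa<\sqrt{r-1}$, a small fixed interval around $0$ shows that $\Omega$ is at least a constant times $K$, for both values of $\alpha$ in Table 1. Now apply Proposition 2.1 and the two theorems. □

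### 3.1 Lower Bounds for Every Signal

A small loss lets us solve interpolation problems with small matrix polynomials. Taking a determinant eliminates the signal, and the next lemma then applies. Its proof is in Section A.1.

**Lemma 3.1.** *Let $m,D$ be positive integers and $A\ge0$. Suppose that for each $x\in[-1,1]$ there is a complex polynomial $f$, divisible by $\chi^m$, with $\deg f\le DK$, $f(x+\mathrm i\gamma)=1$ and $\|f\|_\infty\le e^{DA}$. Then $\mathcal E(m/D,K)\le A+C\ell$.*

We identify a tuple $(Q_k)_{k<K}$ of symmetric matrices with the polynomial $Q=\sum_kQ_kT_k$. In the eigenbasis, the adjoint of $\mathcal D_X\mathbf q_K$ is

$$Q\mapsto\big(2Q(\lambda_i)y_i\big)_{i\le n}. \tag{6}$$

*Proof of Theorem 3.2(a).* Assume $b=b_{\rm loc}<\infty$, and write $h_i=H^Tv_i$. Every $y_i$ is non-zero, since otherwise $h_i$ would not affect the Jacobian. The spectrum is simple, since $\lambda_i=\lambda_j$ would give the kernel vector $(h_i,h_j)=(y_j,-y_i)$.

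The map (6) has a right inverse of norm at most $e^b$. Fix $z=x+\mathrm i\gamma$. For each complex symmetric matrix $S$, the right inverse gives a symmetric polynomial $Q_S$, linear in $S$, with

$$Q_S(\lambda_i)y_i=-\frac{Sy_i}{\lambda_i-z},\qquad\|Q_S\|_\infty\le\gamma^{-C}e^b\|S\|.$$

Let $P(t)$ be the endomorphism $S\mapsto S+(t-z)Q_S(t)$ of a space of dimension $D=\binom{d+1}2$. It has degree at most $K$, and $P(z)$ is the identity. The range of $P(\lambda_i)$ lies in $\{S:Sy_i=0\}$, which has codimension $d$. Hence $\chi^d$ divides $\det P$. Apply Lemma 3.1 with $f=\det P$, $m=d$ and $A=b+C\ell$. □

*Proof of Theorem 3.1(a).* Assume $b=b_{\rm glob}<\infty$. If an eigenvector $v$ had $X^Tv=0$, then $(M+vv^T,X)$ would have the same readout at positive distance. So $X^T$ is injective on every eigenspace.

Fix $z=x+\mathrm i\gamma$ and put $\varphi(M',X')=\operatorname{tr}X'^T(M'-z)^{-1}X'$. This function is $O(n)$-invariant, and is $\gamma^{-C}$-Lipschitz where $\|X'\|\le2/\gamma$. By the definition of $b$, in every direction at $(M,X)$ we have

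$$|\mathcal D\varphi|\le\gamma^{-C}e^b\|\mathcal D\mathbf q_K\|,$$

where both $M$ and $X$ now vary. Thus $\mathcal D\varphi$ factors through $\mathcal D\mathbf q_K$. That is, there is a complex symmetric $Q$ of degree less than $K$, with $\|Q\|_\infty\le\gamma^{-C}e^b$, such that

$$\varphi(M',X')+\sum_k\operatorname{tr}\big(Q_kX'^TT_k(M')X'\big)=\sum_i\frac{y_i'^TP(\lambda'_i)y'_i}{\lambda'_i-z},\qquad P(t)=\mathrm{id}_d+(t-z)Q(t),$$

is stationary at $(M,X)$.

Let $\lambda$ be an eigenvalue of multiplicity $m_\lambda$, and let $Y_\lambda\subseteq\mathbb R^d$ be the image of its eigenspace under $X^T$. Any unit eigenvector belongs to an orthonormal eigenbasis. Varying $y_i$ and then $\lambda_i$ therefore gives

$$P(\lambda)y=0,\qquad y^TP'(\lambda)y=0\qquad(y\in Y_\lambda).$$

By polarisation, the bilinear form $P'(\lambda)$ vanishes on $Y_\lambda\times Y_\lambda$. Write the form $P(t)$ in a basis whose first $m_\lambda$ vectors span $Y_\lambda$. We can extract a factor $t-\lambda$ from each of the first $m_\lambda$ rows, and then from each of the first $m_\lambda$ columns. Hence $\chi^2$ divides $\det P$. Apply Lemma 3.1 with $m=2$, $D=d$ and $A=b+C\ell$. □

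### 3.2 Weighted Interpolation

For the upper bounds, we use the potential as a weight that absorbs the exponential part of the loss. Given a measure $\mu$, and a polynomial $p$ of degree less than $K$ with values in a Euclidean space, put

$$\|p\|_\mu^2=\sum_t\|p(t)\|^2e^{-2V_\mu(t)},$$

where $t$ runs over the $n$ eigenvalues and the $K$ zeros of $T_K$. For an integer $L\le K$, let $\mathcal P_L$ be the space of real polynomials of degree less than $L$, with this norm. Let $\phi_i\in\mathcal P_L$ represent the functional $p\mapsto e^{-V_\mu(\lambda_i)}p(\lambda_i)$, so that $\|\phi_i\|_\mu\le1$.

**Lemma 3.2.** *Let $\mu\ge\beta N$ and $|\mu|\le L$. Let $S\subseteq\{1,\dots,n\}$ satisfy $|S|\le L$ and $\big||S\cap[1,j]|-\beta j\big|\le2$ for all $j\le n$. If $(\lambda_i)_{i\in S}$ is separated, then*

$$\Big\|\sum_{i\in S}u_i\phi_i\Big\|_\mu\ge\gamma^C\|u\|\qquad(u\in\mathbb R^S).$$

The proof is in Section A.1. We shall study the maps

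$$Wu=\sum_iu_i\,\phi_i\otimes y_i,\qquad J_LH=\sum_i\phi_i\otimes\tfrac12(y_ih_i^T+h_iy_i^T).$$

Their adjoints send a vector polynomial $p$ to $(e^{-V_\mu(\lambda_i)}p(\lambda_i)^Ty_i)_i$, and a symmetric matrix polynomial $Q$ to $(e^{-V_\mu(\lambda_i)}Q(\lambda_i)y_i)_i$.

To *remove the weights* means to drop the factors $e^{-V_\mu(\lambda_i)}$, and to measure polynomials by the norm of their Chebyshev coefficients. By discrete orthogonality at the zeros of $T_K$, that norm is at most $e^{\max V_\mu}\|p\|_\mu$. The min–max principle then gives, for corresponding singular values,

$$\sigma_j(\text{unweighted})\ge e^{-\operatorname{osc}V_\mu}\,\sigma_j(\text{weighted}). \tag{7}$$

For Gaussian signals we work on the event that $\|X\|\le1/\gamma$ and $\min_i\|y_i\|\ge\gamma$. It has probability at least $1-C\gamma$. In proving an upper bound, we may assume that the crowding in it is finite.

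### 3.3 Unknown Graph Matrix

Let $L=K/2$. Define the block Krylov matrix and its truncated least singular value by

$$\mathcal K=[T_0(M)X\mid\cdots\mid T_{L-1}(M)X],\qquad s=\min\Big\{1,\min_{\|u\|=1}\|\mathcal K^Tu\|\Big\}.$$

In the eigenbasis, $\mathcal K^T$ is $W$ with the weights removed.

**Lemma 3.3.** *If $\|X\|\le1/\gamma$, then $b_{\rm glob}\le2\log(1/s)+C\ell$.*

*Proof.* Assume $s>0$. Let $(M',X')$ have Krylov matrix $\mathcal K'$, and let $\Delta$ be the norm of the difference of the readouts. For $j,k<L$, the polynomials $T_jT_k$ and $tT_jT_k$ are convex combinations of $T_0,\dots,T_{K-1}$. Hence

$$\|\mathcal K'^T\mathcal K'-\mathcal K^T\mathcal K\|\le L\Delta,\qquad\|\mathcal K'^TM'\mathcal K'-\mathcal K^TM\mathcal K\|\le L\Delta.$$

Let $\mathcal K^+$ be a right inverse of $\mathcal K$ with operator norm at most $1/s$. Put $Z=\mathcal K'\mathcal K^+$ and $\theta=L\Delta/s^2$. Then

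$$\|Z^TZ-\mathrm{id}\|\le\theta,\qquad\|Z^TM'Z-M\|\le\theta,\qquad\|Z^TX'-X\|\le\theta.$$

The last matrix is the first block of $(\mathcal K^+)^T(\mathcal K'^T\mathcal K'-\mathcal K^T\mathcal K)$.

If $\theta\le1/2$, take the polar decomposition $Z=UB$, for which $\|B^{-1}-\mathrm{id}\|\le\theta$. Since $U^T=B^{-1}Z^T$, we get $\mathrm{dist}\le C\theta(1+\|X\|)$. If $\theta>1/2$, then $\min\{1,\mathrm{dist}\}\le2\theta$. □

The next lemma is the main probabilistic step. It says that $d$ random channels do nearly as well as a division of the spectrum into $d$ well-conditioned parts.

**Lemma 3.4.** *Let $\gamma\le\eta\le1$ and $R\ge\gamma^{-2}$. Suppose that a random set $S$ contains each index with probability at least $(1+\eta)/d$, and that the Gram matrix of $(\phi_i)_{i\in S}$ is always at least $R^{-2}\,\mathrm{id}$. For Gaussian $X$, with probability at least $1-C\gamma$,*

$$\|Wu\|\ge R^{-C\log n/\eta}\|u\|\qquad\text{for all }u\in\mathbb R^n.$$

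*Proof.* Fix $k\in\mathbb Z^n$, and let $\Sigma=\sum_ik_i^2\phi_i\phi_i^T$, in an orthonormal basis of $\mathcal P_L$. The $d$ channels of $Wk$ are independent centred Gaussians with covariance $\Sigma$. Therefore

$$\mathbb P(\|Wk\|\le R)\le e^{1/2}\,\mathbb E\,e^{-\|Wk\|^2/(2R^2)}\le2\det(\mathrm{id}+R^{-2}\Sigma)^{-d/2}.$$

For each value of $S$, drop the terms of $\Sigma$ outside $S$ and use $\det(\mathrm{id}+AA^T)=\det(\mathrm{id}+A^TA)$. This gives

$$\det(\mathrm{id}+R^{-2}\Sigma)\ge\prod_{i\in S}(1+R^{-4}k_i^2).$$

Averaging the logarithm over $S$, we obtain

$$\mathbb P(\|Wk\|\le R)\le2\prod_{k_i\ne0}R^4|k_i|^{-1-\eta}. \tag{8}$$

Let $B=\lceil R^{28/\eta}\rceil$. Call $k\ne0$ *large* if at least half of its non-zero entries have modulus at least $B$. A large $k$ with $m$ non-zero entries has $\prod_{k_i\ne0}|k_i|^{-\eta/2}\le R^{-7m}$. Also $\sum_{j\in\mathbb Z\setminus0}|j|^{-1-\eta/2}\le6/\eta$. So the sum of (8) over all large $k$ is at most

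$$2\sum_{m\ge1}\big(6nR^{-3}/\eta\big)^m\le C/R.$$

We may thus assume that $\|Wk\|>R$ for every large $k$. We also have $\sum_i\|y_i\|\le\sqrt n\|X\|\le R-1$.

Now let $\max_i|u_i|=1$, and put $n_j=\#\{i:|u_i|\ge B^{-j}\}$. As $1\le n_j\le n$, some $1\le j\le\lceil\log_2n\rceil$ has $n_j\le2n_{j-1}$. Rounding the entries of $B^ju$ towards zero gives a large vector $k$, and

$$R<\|Wk\|\le B^j\|Wu\|+R-1.$$

Hence $\|Wu\|\ge B^{-\lceil\log_2n\rceil}$, which proves the claim. □

**Proposition 3.1.** *Every $X$ with $\|X\|\le1/\gamma$ has $\log(1/s)\ge\mathcal E(1/d,L)-C\ell$. Under the hypotheses of Theorem 3.1(b), with probability at least $1-C\gamma$,*

$$\log(1/s)\le\mathcal E\big((1+\eta)/d,L\big)+C\ell\log n/\eta.$$

*Proof.* The lower bound follows from Theorem 3.1(a), Lemma 3.3 and homogeneity.

For the upper bound, let $\beta=(1+\eta)/d\le1$, and let $\mu$ attain $\mathcal E(\beta,L)$. For $\xi$ uniform in $[0,1)$, put

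$$S=\{i:\lfloor\beta i+\xi\rfloor>\lfloor\beta(i-1)+\xi\rfloor\}.$$

Each index lies in $S$ with probability $\beta$. We have $|S\cap[1,j]|=\lfloor\beta j+\xi\rfloor$, and so $|S|\le L$. If $i<j$ lie in $S$, then $j-i+1>1/\beta$, so the hypothesis gives $\lambda_j-\lambda_i>\gamma$. By Lemma 3.2, we can apply Lemma 3.4 with $R=\gamma^{-C}$. Finally we remove the weights by (7). □

*Proof of Theorem 3.1(b).* Combine Proposition 3.1, Lemma 3.3 and $2\mathcal E(\beta,L)=\mathcal E(2\beta,K)$. □

### 3.4 Known Graph Matrix

We prove Theorem 3.2(b) in two regimes.

#### 3.4.1 Many Channels

Let $d\ge3/\eta$. Take $M'=M$, and let $U$ attain $\mathrm{dist}$. Then $\|MU-UM\|\le\mathrm{dist}$. By separation, the off-diagonal part of $U$ in the eigenbasis has norm at most $\mathrm{dist}/\gamma$. So $U$ is within $2\,\mathrm{dist}/\gamma$ of a diagonal sign matrix.

It follows that $X'$ is within $\gamma^{-C}\mathrm{dist}$ of one of the $2^n$ signals obtained by changing the signs of the $y_i$. For $X'$ near $X$, the closest of these is $X$ itself. Hence $b_{\rm loc}\le b_{\rm glob}+C\ell$. Now apply Theorem 3.1(b) with $\eta/3$, noting that $(1+\eta/3)/d\le(1+\eta)/(d+1)$. □

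#### 3.4.2 Few Channels

For $d<3/\eta$ the difference between $d$ and $d+1$ matters, and $\mathcal K$ may have fewer columns than rows. We first control the singular values of the Jacobian on average. The proof of the following lemma is in Section A.2.

**Lemma 3.5.** *Let the spectrum be separated, $\mu\ge\frac2{d+1}N$, and $|\mu|\le L-1$ for an integer $L\le K$. Then every $\|\phi_i\|_\mu\ge\gamma^C$. For Gaussian $X$, with probability at least $1-C\gamma$,*

$$\sum_{j=1}^{nd}\log_+\frac1{\sigma_j(J_L)}\le Cnd\,\ell.$$

We now show that one very small singular value at depth $K$ would produce too many at a slightly smaller depth.

Let $(1+\eta)\mu$ attain the crowding in Theorem 3.2(b). Put

$$L=\lceil K/(1+\eta)\rceil+1,\qquad r=\min\{n,\lfloor\sqrt K\rfloor\}.$$

Then $K-L\ge\eta K/2-2\ge r$. Finiteness of the crowding gives $n\le dK$. By Lemma 3.5, the $r$-th smallest singular value of $J_L$ is at least $e^{-B}$, where $B=Cd^2\sqrt K\,\ell$.

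Take $H$ with $\max_i\|h_i\|=1$, and put $\theta=\|J_KH\|$. For a scalar polynomial $p$ of degree less than $r$, let $pH$ have rows $p(\lambda_i)h_i$. Since $\langle Q,J_L(pH)\rangle=\langle pQ,J_KH\rangle$, we have

$$\|J_L(pH)\|\le\|p\|_\infty\,\theta. \tag{9}$$

Let $S$ index the $r$ rows of largest norm, and let $\tau$ be the smallest of these norms. The Lagrange polynomials on $(\lambda_i)_{i\in S}$ have supremum norm at most $\Gamma=(2/\gamma)^r$. If $\tau>0$, the vectors $pH$ form an $r$-dimensional space, on which $\|p\|_\infty\le r\Gamma\|pH\|/\tau$. By (9) and the min–max principle,

$$\tau\le r\Gamma e^B\theta. \tag{10}$$

This also holds if $\tau=0$.

Next let $p$ be the Lagrange polynomial of a row $i\in S$ with $\|h_i\|=1$. All other rows of $pH$ have norm at most $\Gamma\tau$. Row $i$ alone contributes to $J_L(pH)$ a vector of norm at least $\|\phi_i\|_\mu\|y_i\|/\sqrt2\ge\gamma^C$. Thus (9) gives

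$$\gamma^C\le\Gamma\theta+\gamma^{-C}\Gamma\tau.$$

With (10), this yields $\log(1/\theta)\le B+Cr\ell\le C\eta^{-2}\sqrt K\,\ell$. Removing the weights by (7) completes the proof of Theorem 3.2(b). □

### 3.5 The Fibre Dimension at Finite Precision

When the Nyquist condition fails, we can count the directions that are lost.

**Theorem 3.3.** *Consider a sequence of separated spectra with $n\to\infty$ and $(d+1)K/(2n)\to\kappa\in(0,\infty)$. Suppose that $|N(I)/n-\rho(I)|\le\varepsilon_n$ for all intervals $I$, where $\rho$ is a fixed probability measure on $[-1,1]$. If $(1+K\varepsilon_n)\ell=o(b)$ and $b=o(K)$, then for Gaussian signals*

$$\frac{\delta_b}{nd}\longrightarrow(\rho-\kappa\omega)_+\big([-1,1]\big)\qquad\text{in probability.}$$

The proof is in Section A.2. The parameter count would predict $(1-\kappa)_+$, as in (1). At finite precision, the positive part is taken *before* integrating over the spectrum.

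## 4 Discussion

In exact arithmetic, an equation can constrain unknowns anywhere in the spectrum. When the precision $b$ is small relative to $K$, the equations of a quadratic readout are in effect spread according to $\omega$. A surplus in one spectral band then cannot pay for a deficit in another. The crowding is the precision needed to make such transfers.

**Implications for GNN Design.** Under our hypotheses, hops can replace channels, provided that $dK$ exceeds twice the peak eigenvalue density relative to $\omega$. Below this threshold, a different choice of bounded filters does not help. Any polynomially many filters of degree less than $K$, bounded by $1$ on $[-1,1]$, give a linear image of $\mathbf q_K$ under a map of polynomial norm. The lower bounds therefore apply to them too.

**Assumptions and limitations.** The upper bounds concern Gaussian signals, and learned features may be far from Gaussian. Because of the error terms, the results are most informative when $K$ is much larger than $\log n$. Above the threshold we prove quasi-polynomial amplification for the global problem, and we leave a polynomial bound open.

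Theorem 3.1(a) allows arbitrary symmetric competitors $M'$, so it does not bound the separation between two unweighted graphs. For *global* recovery on a *known* graph, we place the threshold only between the two columns of Table 1, which agree as $d\to\infty$. Filters tailored to one spectrum, and very large elsewhere on $[-1,1]$, are outside our model.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been independently checked.

## A Mathematical Proofs

### A.1 Potentials and Polynomials

Let $G\ge0$ be the Green function of $[-1,1]$, given by $\cosh G(z)=(|z-1|+|z+1|)/2$. For $t\in[-1,1]$ we have $G(t\pm\mathrm i\gamma)\le\sqrt{2\gamma}\le1/K$. We use the classical formulas

$$\int\log|z-x|\,d\omega(x)=G(z)-\log2,\qquad\int\log|t-x|\,T_k(x)\,d\omega(x)=-\frac{T_k(t)}k\quad(k\ge1). \tag{11}$$

We also use the Bernstein–Walsh inequality $|g(z)|\le e^{G(z)\deg g}\|g\|_\infty$ (Saff & Totik, 1997). In particular,

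$$|g(t+\mathrm i\gamma)|\le e^D\|g\|_\infty\qquad\text{if }\deg g\le DK\text{ and }t\in[-1,1]. \tag{12}$$

For $x\in[-1,1]$, the function $t\mapsto\log|x+\mathrm i\gamma-t|$ has supremum norm and total variation at most $C\ell$. Integration by parts gives

$$\|V_\mu-V_{\mu'}\|_\infty\le C\ell\,\sup_x\big|(\mu-\mu')[-1,x]\big|. \tag{13}$$

*Proof of Proposition 2.1.* The difference $\log|x+\mathrm i\gamma-t|-\log|x-t|$ is non-negative. By (11), its integral against $d\omega(x)$ is at most $1/K$. Hence

$$\Big|\int V_\mu T_k\,d\omega+\frac1k\int T_k\,d\mu\Big|\le1.$$

Since $\int T_k\,d\omega=0$, this proves (5).

Apply the inequality of Erdős & Turán (1948) in the variable $\arccos t$. For every interval $I$ and integer $m\ge1$, it gives

$$\big|\mu(I)-|\mu|\,\omega(I)\big|\le C\Big(\frac{|\mu|}m+\sum_{1\le k<m}\frac1k\Big|\int T_k\,d\mu\Big|\Big).$$

Take $\mu$ attaining $\mathcal E=\mathcal E(\alpha,L)$, and $m=\lceil\sqrt{L/(\mathcal E+1)}\rceil$. We obtain $\Omega\le C\sqrt{L(\mathcal E+1)}$, which is the lower bound.

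For the upper bound, let $F(x)=(L\omega-\alpha N)[-1,x]$. Then $F(1)\ge0$, $F\ge-\Omega$, and $F(x)\ge F(x')-\Omega$ for $x'\le x$. Define a positive measure $\nu$ by

$$\nu[-1,x]=\min\Big\{F(1),\ \sup_{x'\le x}F(x')_+\Big\}.$$

This distribution function is within $\Omega$ of $F$. So $\mu=\alpha N+\nu$ has mass $L$, and (13) gives $\|V_\mu-V_{L\omega}\|_\infty\le C\ell\,\Omega$. Finally, $\operatorname{osc}V_{L\omega}\le1$ by (11). □

*Proof of Lemma 3.1.* Let $R=DK-mn$, which is non-negative because $f\ne0$. Let $w(t)=\chi(t+\mathrm i\gamma)^m$. Choose $t_0,\dots,t_R\in[-1,1]$ to maximise $\prod_j|w(t_j)|\prod_{j<k}|t_j-t_k|$, and put

$$g_j(t)=w(t)\prod_{k\ne j}(t-t_k),\qquad\mu_j=\frac1D\Big(mN+\sum_{k\ne j}\delta_{t_k}\Big).$$

Each $\mu_j$ is admissible for $\mathcal E(m/D,K)$. By maximality, $\|g_j\|_\infty=|g_j(t_j)|$. Comparing factors and using (12), we have for $t\in[-1,1]$

$$|g_j(t)|\le e^{DV_{\mu_j}(t)}\le|g_j(t+\mathrm i\gamma)|\le e^D\|g_j\|_\infty. \tag{14}$$

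Given $x$, take $f$ as in the hypothesis. Since $f(t+\mathrm i\gamma)/w(t)$ is a polynomial of degree at most $R$, Lagrange interpolation gives

$$1=f(x+\mathrm i\gamma)=\sum_jf(t_j+\mathrm i\gamma)\frac{g_j(x)}{g_j(t_j)}.$$

By (12), some $j$ has $\|g_j\|_\infty\le(R+1)e^{D(A+1)}|g_j(x)|$. Then (14) gives $\max V_{\mu_j}-V_{\mu_j}(x)\le A+C\ell$. By (13), the same holds for $\mu_0$, with a larger $C$. As $x$ was arbitrary, $\operatorname{osc}V_{\mu_0}\le A+C\ell$. □

*Proof of Lemma 3.2.* Let $\nu=\mu-\beta N$. For each integer $1\le k\le|\nu|-2$, let $t_k$ be the least $t$ with $\nu[-1,t]\ge k$. Fix $i\in S$ and set

$$g(t)=\prod_{j\in S\setminus\{i\}}(t-\lambda_j)\prod_k(t+\mathrm i\gamma-t_k).$$

If there are no points $t_k$, then $\deg g=|S|-1<L$. Otherwise $\deg g\le(\beta n+1)+(|\nu|-2)<L$.

Let $\mu'$ count the points $\lambda_j$ and $t_k$ in these products. Its distribution function is within $6$ of that of $\mu$, so $\|V_{\mu'}-V_\mu\|_\infty\le C\ell$ by (13). We have $|g|\le e^{V_{\mu'}}$ on $[-1,1]$. By separation,

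$$|g(\lambda_i)|\ge e^{V_{\mu'}(\lambda_i)}\prod_{m\ge1}(1+m^{-2})^{-1}.$$

Thus $p=e^{V_\mu(\lambda_i)}\operatorname{Re}(g/g(\lambda_i))$ lies in $\mathcal P_L$ and has $\|p\|_\mu\le\gamma^{-C}$. It satisfies $\langle p,\phi_i\rangle=1$, and $\langle p,\phi_j\rangle=0$ for the other $j\in S$. Pairing with $p$ gives $|u_i|\le\gamma^{-C}\|\sum_{j\in S}u_j\phi_j\|_\mu$ for each $i\in S$. □

### A.2 The Jacobian at a Gaussian Signal

*Proof of Lemma 3.5.* Let $e_1,\dots,e_d$ be the standard basis and $e_0=-\sum_{a\ge1}e_a$. The numbers $Q_{aa'}=e_a^TQe_{a'}$, for $0\le a<a'\le d$, are coordinates on $\mathrm{Sym}_d$, because $Q_{aa}=-\sum_{a'\ne a}Q_{aa'}$. For each $a$, the numbers $e_{a'}^Th$ with $a'\ne a$ are coordinates on $\mathbb R^d$. These coordinate maps and their inverses have norm at most $d^C$.

Consider the test signal $X_0$ with $y_i=e_a$ whenever $i\equiv a\pmod{d+1}$. The equation $J_L^*Q=H$ becomes

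$$\langle Q_{aa'},\phi_i\rangle=e_{a'}^Th_i\qquad(i\equiv a,\ a'\ne a).$$

This is one scalar interpolation problem for each pair $\{a,a'\}$, on the set $S$ of indices congruent to $a$ or $a'$. We have $\big||S\cap[1,j]|-\frac{2j}{d+1}\big|<2$ for all $j$, and in particular $|S|\le L$. Lemma 3.2 gives $\|\phi_i\|_\mu\ge\gamma^C$. It also shows that $J_L^*$ has a right inverse of norm at most $\gamma^{-C}$ at $X_0$.

The map $J_L$ is linear in $X$, with operator norm at most $\|X\|$. Its least singular value therefore stays above $\gamma^C$ on a ball of radius $\gamma^{C}$ about $X_0/\|X_0\|$. After enlarging $C$, this ball has Gaussian measure at least $\gamma^{Cnd}$. So the non-negative polynomial $F(X)=\det(J_L^*J_L)$, of degree $2nd$, has $\mathbb EF\ge\gamma^{Cnd}$.

Carbery & Wright (2001, Theorem 8) show that a non-zero polynomial $F$ of degree $m$ in Gaussian variables satisfies $\mathbb P(|F|\le\theta^m\,\mathbb E|F|)\le Cm\theta$. Taking $\theta=\gamma^2$, we get $\prod_j\sigma_j(J_L)\ge\gamma^{Cnd}$ with probability at least $1-C\gamma$. Every $\sigma_j(J_L)$ is at most $\|X\|\le1/\gamma$, and the claim follows. □

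*Proof of Theorem 3.3.* The hypotheses imply $K\to\infty$, $\varepsilon_n\to0$ and $\ell=o(K)$. Put $\alpha=2/(d+1)$ and $D=\binom{d+1}2$, so that $DK/(nd)\to\kappa$. Fix $0<\theta<1$.

*Lower bound.* Let $F\subseteq[-1,1]$ be a finite union of closed intervals, and let $F_\theta$ be its $\theta$-neighbourhood. Let $x_j$ be the zeros of $T_K$. For $\deg p<K$,

$$p(x)=T_K(x)\sum_j\frac{p(x_j)}{T_K'(x_j)(x-x_j)},\qquad|T_K'(x_j)|\ge K.$$

The terms with $x_j\in F_\theta$ depend on $K\omega(F_\theta)+o(K)$ linear functionals of $p$. The rest of the sum is holomorphic, and bounded by $2\|p\|_\infty/\theta$, within distance $\theta/2$ of $F$. Cover $F$ by $O(1/\theta)$ discs of radius $\theta/4$ centred in $F$. On each disc, truncate the Taylor series of that part after $C(b+\ell+\log(1/\theta))$ terms. This uses $o(K)$ further functionals.

Apply this entrywise to (6), keeping only the outputs with $\lambda_i\in F$. The resulting map is within $e^{-b}$, in operator norm, of a map of rank at most $D(K\omega(F_\theta)+o(K))$. By the min–max principle,

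$$\delta_b\ge dN(F)-DK\omega(F_\theta)-o(nd)=nd\big(\rho(F)-\kappa\omega(F_\theta)-o(1)\big).$$

Let $\theta\to0$ and take the supremum over $F$. By regularity of the measures, this gives the mass of $(\rho-\kappa\omega)_+$.

*Upper bound.* Let $\rho'=(1-\theta)\min(\rho,\kappa\omega)$ and $f=d\rho'/d\rho\le1$. Let $\psi$ be the quantile function of $\rho$, and put

$$\Psi(t)=n\int_0^{t/n}f(\psi(u))\,du.$$

Keep the eigenvalue $\lambda_j$ if $\lfloor\Psi(j)\rfloor>\lfloor\Psi(j-1)\rfloor$. The function $\Psi$ is $1$-Lipschitz, and $\Psi(n\rho[-1,x])=n\rho'[-1,x]$. So we keep $n'=\lfloor n|\rho'|\rfloor$ eigenvalues, and their counting measure $N'$ satisfies

$$|N'(I)-n\rho'(I)|\le2n\varepsilon_n+2\qquad\text{for all intervals }I.$$

For large $n$ we have $\alpha n\rho'\le(K-1)\omega$. Proposition 2.1, applied to $N'$, gives $\mu\ge\alpha N'$ with $|\mu|\le K-1$ and $\operatorname{osc}V_\mu=O((1+K\varepsilon_n)\ell)=o(b)$.

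Restrict the Jacobian to the rows of the kept eigenvalues. By Lemma 3.5 and (7), with probability tending to one, its $n'd$ singular values satisfy $\sum_j\log_+(1/\sigma_j)=o(ndb)$. All but $o(nd)$ of them therefore exceed $e^{-b}$, and

$$\delta_b\le(n-n')d+o(nd).$$

As $\theta\to0$, the quantity $1-|\rho'|$ tends to the mass of $(\rho-\kappa\omega)_+$. □
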